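# When Does Matching Signs Match Gradients? Guarantees for Signed-Gradient Dataset Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Target Kernel Mean Matching (MT-KMM) weights auxiliary datasets so that the *average of their gradient signs* resembles the target's signs. Adam's first update on the resulting mixture follows the *sign of their average gradient*. We ask what the first quantity guarantees about the second, and answer for elliptically distributed gradient coordinates. For one target, the gradient-matching error of the selected weights never exceeds their sign-matching error, so every nontrivial solution gives a descent direction. This holds at any pool size and conditioning, and it fails away from the optimum. On pools without negative correlations, long-only sign matching attains at least 86% of the first-step gain of the best mixture. When the best mixture has cosine at most $1/3$ with the target, the exact worst-case ratio is $2/(1+\sqrt{\pi/2})\approx0.8876$. With several targets, descent is guaranteed if and only if the $\ell_1$ penalty is at least $0.1214\ldots$, which is one minus the Goemans–Williamson constant. Combining the targets before taking signs restores all the single-target guarantees.

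## 1 Introduction

Kernel mean matching (KMM) values auxiliary datasets by fitting a combination of their gradients to a target gradient (Zeng et al., 2026). MT-KMM (Anonymous, 2026) extends this portfolio view to several targets. It also replaces each gradient by its sign, because Adam's first update is a sign step. Its authors describe the resulting objective as a surrogate, and their theory shows that the scores are stable under finite previews.

Stability leaves open whether the scores are useful. Signs do not commute with mixing, so the portfolio of updates that MT-KMM optimizes differs from the update on the mixture it selects. We therefore ask: **does Adam's first step on the selected mixture lower the target loss, and how does it compare with the best mixture?**

The standard tool is the $\pi/2$ inequality for the arcsine kernel (Nesterov, 1998). It certifies descent only when the pool explains more than $1-2/\pi\approx36\%$ of the variance of the target's signs. We remove this restriction by combining the optimality of the scores with an identity that expresses the nonlinear part of the sign kernel through the kernel itself.

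We prove: **(i)** a comparison of the two matching errors with the optimal constant $1$; **(ii)** an approximation ratio against the best mixture, exact when transfer is weak; and **(iii)** the exact penalty at which multi-target selection becomes safe. That penalty exceeds the value $0.05$ implemented in MT-KMM.

## 2 Related Work

**Gradient-based selection and sign updates.** Zeng et al. (2026) justify raw-gradient KMM by a Taylor expansion, which does not apply to signed features. LESS (Xia et al., 2024) scores individual Adam updates against a raw target gradient. Bernstein et al. (2018) and Karimireddy et al. (2019) analyze sign updates as optimizers. These works do not bound the gain of a mixture chosen from signs.

**Regression and portfolios from one-bit data.** Least squares with Gaussian regressors recovers the correct direction when only the response is quantized (Plan & Vershynin, 2016). Here the regressors are quantized too, which biases the direction. In our model, inverting the arcsine law would remove the bias (Van Vleck & Middleton, 1966). We study the uncorrected kernel that MT-KMM uses. The same kernel appears in Markowitz portfolios built from Kendall correlations, which Espana et al. (2024) evaluate empirically. Bounds for kriging with a misspecified kernel give rates that depend on the design (Tuo & Wang, 2020), whereas our constants are uniform over designs.

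**Complete Pick kernels.** Our key identity applies a lemma of Kaluza (1928). Its use for reproducing kernels goes back to Shapiro & Shields (1962); see also Agler & McCarthy (2002). The unconstrained case of Thm. 4.1 was suggested by the invariant-subspace theorem of McCullough & Trent (2000). Our proof is direct and also covers constraints and penalties. The scalar inequality behind Thm. 4.4 is due to Goemans & Williamson (1995).

## 3 Preliminaries

**Setup.** There are $N$ auxiliary gradients $g_i$ and $M$ target gradients $g_{\mathrm{tar},r}$. Some assumption must connect signs to magnitudes, since otherwise one disagreeing coordinate can carry nearly all of the target gradient. We use the elliptical model that underlies mean–variance analysis (Chamberlain, 1983). Averages over coordinates are replaced by expectations, and Cor. 4.2 treats finite dimension.

**Assumption 3.1** (Elliptical coordinates). There are unit vectors $u_i,t_r$, scales $\sigma_i>0$, and a rotation-invariant random vector $Z$ such that a random coordinate of the gradients has the joint law of
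$$\big(\sigma_i\langle u_i,Z\rangle\big)_{i\le N},\qquad \big(\langle t_r,Z\rangle\big)_{r\le M}.$$
We require $Z\ne0$ almost surely and $\mathbb E\|Z\|^2<\infty$.

Target losses are thus normalized to a common gradient scale. The model includes Gaussian coordinates with a random scale shared across datasets. It also holds for *arbitrary* gradients when training takes place in a Gaussian random subspace, because each coordinate is then a Gaussian projection.

### 3.1 The Signed Matching Objective

Let $U=[u_1,\dots,u_N]$ and $\kappa(x)=\frac2\pi\arcsin x$. Two unit vectors $u,v$ have different signs against $Z$ with probability $\angle(u,v)/\pi$ (Sheppard, 1899). The signed Gram matrix and alignments are therefore
$$K_{ij}=\kappa(\langle u_i,u_j\rangle),\qquad (\beta_r)_i=\kappa(\langle u_i,t_r\rangle).$$
For a preference $\alpha$ in the simplex, put $\beta_\alpha=\sum_r\alpha_r\beta_r$. The implemented MT-KMM program is
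$$\min_w\ \tfrac12w^\top Kw-\beta_\alpha^\top w+\gamma\|w\|_1.\tag{1}$$
Its *long-only* version adds $w\ge0$. For a single target $t$ with alignment vector $\beta$, the two matching errors are
$$F_{\rm sign}(w)=1-2\beta^\top w+w^\top Kw,\qquad F_{\rm raw}(w)=\|Uw-t\|^2 .$$

### 3.2 The Gain of Adam's First Update

Given $w\ge0$, sample dataset $i$ in proportion to $w_i/\sigma_i$. For equal scales, this is MT-KMM's proportional allocation. Adam's first full-batch update, with zero stabilizer, then has coordinates $-\eta\operatorname{sign}\langle Uw,Z\rangle$.

For unit $v$, reflection symmetry gives $\mathbb E[\langle t,Z\rangle\operatorname{sign}\langle v,Z\rangle]=\langle t,v\rangle\,\mathbb E|Z_1|$. Hence the first-order decrease of the target loss, as a fraction of the largest decrease available to any step of the same $\ell_\infty$ size, is
$$G(w)=\frac{\langle Uw,t\rangle}{\|Uw\|}.\tag{2}$$
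We call $G$ the *gain*. We use the same formula for signed $w$, and set $G(w)=0$ if $Uw=0$. With several targets, $t$ is the direction of $t_\alpha=\sum_r\alpha_rt_r$, assumed nonzero.

Let $G^\star=\max_{z\ge0}G(z)$. A set of datasets is *conflict-free* if $\langle u_i,u_j\rangle\ge0$ for all its members.

## 4 From Signed Scores to Training Gains

### 4.1 The Sign Error Bounds the Gradient Error

Call $\Omega:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ *monotone* if $\Omega(0)<\infty$ and $\Omega(\xi\circ w)\le\Omega(w)$ for all $w$ and all $\xi\in[0,1]^N$. Here $\circ$ is the entrywise product. Examples include the $\ell_1$ penalty, the $\ell_1$ ball, nonnegativity, caps on weights, a dataset-count limit, and sums of these.

**Theorem 4.1** (Error comparison at the optimum). *For one target, let $w$ minimize $F_{\rm sign}+\Omega$ with $\Omega$ monotone. Then*
$$F_{\rm raw}(w)\le F_{\rm sign}(w).\tag{3}$$
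*If $Kw\ne0$, then $G(w)\ge\sqrt{1-F_{\rm sign}(w)}>0$.*

*Remark 4.1.* The value of the sign objective certifies a fraction of the ideal Adam step, with no dependence on $N$ or $\lambda_{\min}(K)$. The classical inequality gives only $F_{\rm raw}\le\frac\pi2F_{\rm sign}$. The constant $1$ is optimal, since both errors tend to $1$ for a single dataset that becomes orthogonal to the target. The proof is in Sec. A.2.

**Corollary 4.2** (Approximate arcsine law). *Let $u_i,t$ be any unit vectors. Suppose that $\widehat K,\widehat\beta$ are entrywise within $\varepsilon$ of $K,\beta$, and define $\widehat F_{\rm sign}$ from them. For monotone $\Omega$, every minimizer $w$ of $\widehat F_{\rm sign}+\Omega$ satisfies*
$$F_{\rm raw}(w)\le\widehat F_{\rm sign}(w)+(\pi-1)(1+\|w\|_1)^2\varepsilon .$$

This statement is deterministic and does not need Assumption 3.1. With $u_i,t$ taken to be the normalized gradients, $\varepsilon$ can be measured.

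### 4.2 Comparison with the Best Mixture

A positive penalty returns $w=0$ when transfer is weak enough, so multiplicative guarantees concern the unpenalized program. Define
$$c_\star=\frac{2}{1+\sqrt{\pi/2}}=0.88758\ldots$$

**Theorem 4.3** (Approximation ratio of sign matching). *For one target, let $w$ minimize $F_{\rm sign}$ over $w\ge0$.*

*(a) On every pool, $G(w)\ge\sqrt{2/\pi}\,G(z)$ for every $z\ge0$ with conflict-free support.*

*(b) On a conflict-free pool, $G(w)\ge0.86\,G^\star$. If also $G^\star\le1/3$, then $G(w)\ge c_\star G^\star$.*

*(c) The constant $c_\star$ cannot be increased, even for arbitrarily small $G^\star$. On general pools, $G(w)/G^\star$ can be arbitrarily small.*

*Remark 4.2.* Sign matching can thus lose most of the available gain only when that gain requires cancellation between conflicting datasets. For conflict-free pools with $G^\star>1/3$, we do not know whether $0.86$ can be raised to $c_\star$. The proof is in Secs. A.3 and A.4.

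### 4.3 Multiple Targets and the Critical Penalty

MT-KMM averages the targets *after* taking signs. This average is generally not a sign feature, so Thm. 4.1 does not apply. Let
$$c_{\rm GW}=\min_{-1\le x<1}\frac{2}{\pi}\,\frac{\arccos x}{1-x}=0.87856\ldots,\qquad \gamma_\star=1-c_{\rm GW}.$$
The minimum is attained at $x_0\approx-0.689$ (Goemans & Williamson, 1995).

**Theorem 4.4** (Critical penalty). *The following hold for Eq. (1) and for its long-only version.*

*(a) If $\gamma\ge\gamma_\star$, then for every pool, target set and preference, every nonzero solution satisfies*
$$\langle Uw,t_\alpha\rangle\ge w^\top Kw/c_{\rm GW}>0.$$

*(b) If $0\le\gamma<\gamma_\star$, there is an instance with one dataset and two targets whose solution is positive and has $\langle Uw,t_\alpha\rangle<0$.*

*(c) If $0\le\gamma<1/9$, there is an instance with three datasets and three equally preferred targets whose solution is positive and has $\langle Uw,t_r\rangle<0$ for every target $r$.*

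*Remark 4.3.* At the implemented value $\gamma=0.05$, the selected mixture can therefore raise every target loss to first order, even with exact gradients and no truncation. The proof is in Sec. A.5.

Averaging after taking signs has a cost even without negative transfer.

**Proposition 4.5** (Cost of averaging signs). *Consider conflict-free pools with $\langle u_i,t_r\rangle\ge0$ for all $i,r$ and $G^\star>0$. For long-only MT-KMM with $\gamma=0$, the infimum of $G(w)/G^\star$ over these instances lies in $[\frac2\pi c_\star,\frac2\pi]\subset[0.565,0.637]$.*

The proof is in Sec. A.6.

## 5 Analysis

**Combining the targets first restores the guarantees.** Replace $\sum_r\alpha_r\operatorname{sign}(g_{\mathrm{tar},r})$ by $\operatorname{sign}(\sum_r\alpha_rg_{\mathrm{tar},r})$. This is the feature of the single target $t_\alpha/\|t_\alpha\|$, so Thms. 4.1 and 4.3 hold for every preference. The critical penalty falls to zero, and the worst-case ratio in Prop. 4.5 rises to at least $0.86$. The matrix $K$ is still shared across preferences. The change requires keeping the $M$ real-valued target gradients and recomputing $N$ alignments per preference.

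**Optimality is essential.** Take $u_1=t$, $\langle u_2,t\rangle=-1/2$ and $w=\varepsilon(2,5)$. Then $\beta^\top w=\varepsilon/3$, so $w$ improves on the empty portfolio in sign error for small $\varepsilon>0$. Nevertheless, $\langle Uw,t\rangle=-\varepsilon/2$.

**Truncated scores should be refitted.** Let the angles $\angle(u_1,u_2)$, $\angle(u_1,t)$ and $\angle(u_2,t)$ be $45^\circ$, $99^\circ$ and $135^\circ$. Then $K_{12}=0.5$ and $\beta=(-0.1,-0.5)$. At $\gamma=0.05$, the solution of Eq. (1) is $(0.1,-0.5)$. Discarding the negative score puts the whole budget on a harmful dataset. Solving the long-only program again on the retained datasets avoids this, because a support restriction is monotone and Thm. 4.1 applies.

## 6 Conclusion

Under elliptical coordinates, optimal single-target sign matching certifies a descent step. On conflict-free pools it comes close to the best mixture. With several targets, descent is guaranteed by a penalty of at least $1-c_{\rm GW}$, or by combining the targets before taking signs.

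These results concern the first-order effect of one full-batch update, and we ran no experiments. They do not cover later Adam steps or networks whose correlations between datasets vary across parameter blocks, except to the extent allowed by Cor. 4.2.

## A Proofs

Throughout, $a=\pi/2-1$. For a single target, $\rho_i=\langle u_i,t\rangle$.

### A.1 An Identity for the Sign Kernel

Let $b(x)=1-x/\arcsin x$, with $b(0)=0$. Then $b(1)=1-2/\pi$ and
$$\arcsin x=x+b(x)\arcsin x.\tag{4}$$

**Lemma A.1** (Positivity). *On $[-1,1]$, $b(x)=\sum_{k\ge1}b_kx^{2k}$ with every $b_k\ge0$.*

*Proof.* This is Kaluza's argument. Write $\arcsin(x)/x=\sum_{k\ge0}q_kx^{2k}$. Then $q_0=1$, $\sum_k q_k=\pi/2$, and
$$\frac{q_{k+1}}{q_k}=\frac{2k+1}{2k+2}\cdot\frac{2k+1}{2k+3}$$
is increasing in $k$. Define $b_k$ recursively by $q_k=\sum_{j=1}^kb_jq_{k-j}$. Then $b_1=1/6$, and the recursions at $k$ and $k+1$ give
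$$q_kb_{k+1}=\sum_{j=1}^kb_j\,(q_{k+1}q_{k-j}-q_kq_{k+1-j}).$$
Each bracket is nonnegative, so $b_k\ge0$ by induction. It follows that $b_k\le q_k$, so the series converges absolutely on $[-1,1]$. The recursion says that $(1-\sum_k b_kx^{2k})\arcsin(x)/x=1$. □

For $\|u\|\le1$, let $\psi(u)=\bigoplus_k\sqrt{b_k}\,u^{\otimes2k}$. For unit $u$, let $\chi(u)=\sqrt{\pi/2}\,\operatorname{sign}\langle u,Z\rangle\in L^2$. Then
$$\langle\psi(u),\psi(v)\rangle=b(\langle u,v\rangle),\qquad\langle\chi(u),\chi(v)\rangle=\arcsin\langle u,v\rangle.$$
Put $Xw=\sum_iw_i\chi(u_i)$ and $Yw=\sum_iw_i\,\psi(u_i)\otimes\chi(u_i)$. By Eq. (4),
$$\tfrac\pi2z^\top Kw=\langle Xz,Xw\rangle=\langle Uz,Uw\rangle+\langle Yz,Yw\rangle.\tag{5}$$
In particular, $Kw=0$ implies $Uw=0$, and $K\succ0$ when the $u_i$ are linearly independent. Since $\arcsin x\le\frac\pi2x$ on $[0,1]$, we also have
$$\|Yz\|^2\le a\|Uz\|^2\quad\text{if }z\ge0\text{ has conflict-free support}.\tag{6}$$

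### A.2 Proofs of Theorem 4.1 and Corollary 4.2

For any $w$, applying Eq. (4) to the vectors $t,u_1,\dots,u_N$ gives
$$\tfrac\pi2F_{\rm sign}(w)=F_{\rm raw}(w)+\|\psi(t)\otimes\chi(t)-Yw\|^2.$$
Project the first tensor factor orthogonally onto the line through $\psi(t)$. This sends $\psi(u_i)$ to $\xi_i\psi(t)$, where $\xi_i=b(\rho_i)/b(1)$. By Lem. A.1, $\xi_i\in[0,1]$. Hence the last term is at least
$$b(1)\,\|\chi(t)-X(\xi\circ w)\|^2=a\,F_{\rm sign}(\xi\circ w).$$
Rearranging, for every $w$,
$$F_{\rm raw}(w)\le F_{\rm sign}(w)+a\big[F_{\rm sign}(w)-F_{\rm sign}(\xi\circ w)\big].\tag{7}$$
At a minimizer of $F_{\rm sign}+\Omega$, the bracket is at most $\Omega(\xi\circ w)-\Omega(w)\le0$. This proves Eq. (3).

By the same comparison, $\lambda=1$ minimizes $F_{\rm sign}(\lambda w)$ on $[0,1]$, so $\beta^\top w\ge w^\top Kw$. If $Kw\ne0$, it follows that $1-F_{\rm sign}(w)\ge w^\top Kw>0$. Put $S=\sqrt{1-F_{\rm sign}(w)}$. Expanding Eq. (3) gives
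$$2\langle Uw,t\rangle\ge\|Uw\|^2+S^2\ge2S\|Uw\|.$$
The first inequality shows that $Uw\ne0$, and the second gives $G(w)\ge S$.

For the corollary, $\widehat F_{\rm sign}$ and $F_{\rm sign}$ differ by at most $\Delta=\varepsilon(1+\|w\|_1)^2$ at both $w$ and $\xi\circ w$. The bracket in Eq. (7) is therefore at most $2\Delta$. The total error is $(1+2a)\Delta=(\pi-1)\Delta$. □

### A.3 Proof of Theorem 4.3(a) and (b)

Let $f=\frac\pi2Kw$. The optimality conditions are $f_i\ge\arcsin\rho_i$, with equality if $w_i>0$. Multiplying by $1-b(\rho_i)>0$ gives
$$\rho_i\le(1-b(\rho_i))f_i,\qquad\text{with equality if }w_i>0.\tag{8}$$
By Thm. 4.1 and Eq. (5), $G(w)\ge0$, so only competitors with positive gain matter. If one exists, some $\rho_i$ is positive. Then $f\ne0$, and Thm. 4.1 gives $n:=\|Uw\|>0$.

Define the positive increasing function $D(c)=c+\sqrt{c^2+a}$, so that $D(1)=2/c_\star$.

**Lemma A.2** (Comparison). *Let $z\ge0$ have conflict-free support and $\|Uz\|=1$. Let $\|s\|\le1$, and suppose that*

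- *$\langle u_j,s\rangle=\rho_j\ge0$ whenever $z_j>0$;*
- *$\rho_i\ge(1-b(\langle u_i,s\rangle))f_i$ whenever $w_i>0$.*

*Then, with $c=\langle Uw,Uz\rangle/n$,*
$$G(w)\ge\frac{1+\sqrt{1-b(\|s\|^2)}}{D(c)}\,G(z).$$

*Proof.* Put $y=Yw$ and $y'=\psi(s)\otimes Xw$. For any $x\in\mathbb R^N$,
$$\langle Yx,y'\rangle=\sum_ix_i\,b(\langle u_i,s\rangle)f_i.$$
On the support of $z$ we have $f_j\ge\arcsin\rho_j\ge0$, so $\langle Yz,y'\rangle\ge0$. The hypotheses and Eqs. (5) and (8) give
$$\rho^\top w\ge n^2+\|y\|^2-\langle y,y'\rangle,\qquad \rho^\top z\le nc+\langle y-y',Yz\rangle.\tag{9}$$

Let $A=\frac12\big(1+\sqrt{1-b(\|s\|^2)}\big)\ge\frac12$. Then $b(\|s\|^2)=4A(1-A)$, and so
$$\|y'\|^2=4A(1-A)(n^2+\|y\|^2).\tag{10}$$
Set $p=A/D(c)$ and $\zeta=2pn\,Yz$. Eq. (9) yields
$$\rho^\top w-2pn\,\rho^\top z\ge n^2(1-2pc)+\|y\|^2-\langle y,y'+\zeta\rangle+\langle y',\zeta\rangle.$$
Insert $\langle y,y'+\zeta\rangle\le A\|y\|^2+\|y'+\zeta\|^2/(4A)$ and use Eq. (10). The terms in $\|y\|^2$ cancel, leaving the lower bound
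$$n^2(A-2pc)-\frac{\|\zeta\|^2}{4A}+\Big(1-\frac1{2A}\Big)\langle y',\zeta\rangle.$$
The last term is nonnegative, and $\|\zeta\|^2\le4p^2n^2a$ by Eq. (6). The expression is therefore at least
$$n^2A\Big(1-\frac{2c}{D(c)}-\frac a{D(c)^2}\Big)=0.$$
Dividing by $n$ gives $G(w)\ge2p\,G(z)$. □

**Part (a).** Let $G(z)>0$, and delete from $z$ every dataset with $\rho_j<0$. This does not decrease $\rho^\top z$. It does not increase $\|Uz\|$ either, because the support is conflict-free. Normalize $z$ and apply Lem. A.2 with $s=t$, whose second hypothesis is Eq. (8). Since $c\le1$, the ratio is at least
$$\frac{1+\sqrt{2/\pi}}{1+\sqrt{\pi/2}}=\sqrt{2/\pi}.$$

**Part (b).** Let $s$ be the projection of $t$ onto the cone generated by the $u_i$. Then $s=G^\star Uz$ for an optimal $z\ge0$ with $\|Uz\|=1$. Moreover, $\rho_i\le\langle u_i,s\rangle$ for all $i$, with equality if $z_i>0$.

Because the pool is conflict-free, $\langle u_i,s\rangle\ge0$ and $f_i\ge0$ for every $i$. If $w_i>0$, then $\arcsin\rho_i=f_i\ge0$, so $b(\rho_i)\le b(\langle u_i,s\rangle)$. Together with Eq. (8), this verifies both hypotheses of Lem. A.2. With $x=(G^\star)^2$, we obtain
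$$\frac{G(w)}{G^\star}\ge\frac{H(x)}{D(c)},\qquad H(x):=1+\sqrt{\frac{x}{\arcsin x}}.\tag{11}$$
A small ratio forces $Uw$ away from $Uz$, which lowers $D(c)$. We use this twice.

*The range $x\le1/9$.* Since $q_k\le1/6$ for $k\ge1$,
$$\frac{\arcsin x}{x}\le1+\frac{x^2}{6(1-x^2)}\le1+0.01875x.$$
Thus $H(x)\ge2-0.0094x$. Suppose that $G(w)<c_\star G^\star$. Taking inner products with $t$ shows that $\|Uw/n-Uz\|>(1-c_\star)\sqrt x$, so $c\le1-0.0063x$. Since $D'\ge1.79$ on $[0.999,1]$,
$$c_\star D(c)\le2-c_\star(1.79)(0.0063)x\le2-0.01x<H(x).$$
This contradicts Eq. (11).

*The full range.* Suppose that $G(w)<0.86\,G^\star$. The triangle inequality for angles gives
$$\angle(Uw,Uz)\ge\arccos(0.86\sqrt x)-\arccos\sqrt x.$$
The right side increases with $x$. Hence $c$ is at most the decreasing function
$$\bar c(x)=0.86x+\sqrt{(1-x)(1-0.7396x)}.$$
The function $H$ is also decreasing. To contradict Eq. (11) on an interval $[x_1,x_2]$, it therefore suffices that $0.86\,D(\bar c(x_1))<H(x_2)$. Six intervals cover $[0,1]$:

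| $[x_1,x_2]$ | $0.86\,D(\bar c(x_1))$ is at most | $H(x_2)$ is at least |
|---|---|---|
| $[0,\ 0.75]$ | 1.9379 | 1.9403 |
| $[0.75,\ 0.87]$ | 1.9050 | 1.9079 |
| $[0.87,\ 0.93]$ | 1.8817 | 1.8823 |
| $[0.93,\ 0.965]$ | 1.8573 | 1.8597 |
| $[0.965,\ 0.99]$ | 1.8304 | 1.8322 |
| $[0.99,\ 1]$ | 1.7894 | 1.7978 |

This proves (b). □

### A.4 Proof of Theorem 4.3(c)

**Sharpness.** Take orthonormal vectors $v,e_0,e_1,\dots,e_L$, and put $\delta=L^{-1/4}$. Consider the pool
$$v,\qquad u_j=\delta v+\sqrt{1-\delta^2}\,e_j\quad(1\le j\le L).\tag{12}$$
It is conflict-free and linearly independent. Let $p=c_\star/2$. Let $w$ put weight $\varepsilon p$ on $v$ and weight $\varepsilon(1-p)/(L\delta)$ on each $u_j$. Set $f=\frac\pi2Kw$ and $\rho_i=\sin f_i$.

For small $\varepsilon$, linear independence gives a vector of norm $O(\varepsilon)$ in the span of the pool with these inner products. Adding a multiple of $e_0$ makes it a unit target $t$, with $G^\star=O(\varepsilon)$. Since $Kw=\beta$ and $K\succ0$, the vector $w$ is the unique solution.

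As $\varepsilon\to0$, the ratio of $G(w)$ to the gain of the single dataset $v$ tends to $w^\top f/(\|Uw\|f_v)$, which does not depend on $\varepsilon$. As $L\to\infty$, we have $\delta\to0$ and $L\delta^2\to\infty$, so
$$\|Uw\|/\varepsilon\to1,\qquad f_v/\varepsilon\to1+ap,\qquad w^\top f/\varepsilon^2\to1+ap^2.$$
The limiting ratio is $(1+ap^2)/(1+ap)=c_\star$.

**General pools.** For small $\varepsilon,\omega>0$, take
$$u_{1,2}=\pm\cos\varepsilon\,e_1+\sin\varepsilon\,e_2,\qquad u_3=e_3,\qquad t=\cos\omega\,e_2+\sin\omega\,e_3.$$
The target lies in the cone of the pool, so $G^\star=1$. Here $K_{12}=-1+4\varepsilon/\pi$ and $0<\beta_1=\beta_2\le2\varepsilon/\pi$. The solution therefore has $w_1=w_2\in(0,\frac12]$ and $w_3=2\omega/\pi$. As $\varepsilon\to0$, $G(w)\to\sin\omega$, which can be arbitrarily small. □

### A.5 Proof of Theorem 4.4

The definition of $c_{\rm GW}$ gives $\kappa(x)\le c_{\rm GW}x+\gamma_\star$ on $[-1,1]$, with equality at $1$ and $x_0$. Since $\kappa$ is odd, $|\kappa(x)-c_{\rm GW}x|\le\gamma_\star$.

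**Part (a).** Stationarity along the ray through $w$, followed by this bound, gives
$$w^\top Kw+\gamma\|w\|_1=\beta_\alpha^\top w\le c_{\rm GW}\langle Uw,t_\alpha\rangle+\gamma_\star\|w\|_1.$$
This proves the first inequality. If $w^\top Kw=0$, then $Xw=0$ and hence $\beta_\alpha^\top w=0$. The equality above then forces $w=0$.

**Part (b).** Take one dataset $u$, with $t_1=u$ and $\langle u,t_2\rangle=x_0$. The two equality cases give $\beta_\alpha=c_{\rm GW}\langle u,t_\alpha\rangle+\gamma_\star$. Since $x_0<0$, we can choose $\alpha$ so that $\langle u,t_\alpha\rangle$ is negative and close enough to zero that $\beta_\alpha>\gamma$. The solution is $w=\beta_\alpha-\gamma>0$.

**Part (c).** Let $v_1,v_2,v_3$ be planar unit vectors at mutual angle $120^\circ$, and let $e$ be a unit normal to their plane. For small $\delta>0$, put
$$t_j=\cos\delta\,v_j+\sin\delta\,e,\qquad u_j=\cos\delta\,v_j-\sin\delta\,e.$$
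The $u_j$ are linearly independent, so $K\succ0$, and $K$ has equal positive row sums. Under the uniform preference, all entries of $\beta_\alpha$ are equal. As $\delta\to0$ they tend to $\frac13(1+2\kappa(-\frac12))=\frac19>\gamma$.

For small $\delta$, the unique solution is therefore a positive multiple of $(1,1,1)$. Then $Uw$ is a positive multiple of $-e$, which has negative inner product with every $t_j$. □

### A.6 Proof of Proposition 4.5

**Lower bound.** Put $h=U^\top t_\alpha$, $f=\frac\pi2Kw$, $n=\|Uw\|$ and $y=Yw$. All dataset–target correlations are nonnegative, so $h\le\frac\pi2\beta_\alpha\le\frac\pi2h$ entrywise. Optimality gives $f\ge\frac\pi2\beta_\alpha$, with equality on the support of $w$. For $z\ge0$ with $\|Uz\|=1$, Eqs. (5) and (6) yield
$$h^\top w\ge\tfrac2\pi(n^2+\|y\|^2),\qquad h^\top z\le f^\top z\le n+\sqrt a\,\|y\|.$$
Since $G^\star>0$, we have $f\ne0$, so $h^\top w>0$ and $n>0$. The claim follows from
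$$n^2+\|y\|^2-c_\star n\big(n+\sqrt a\,\|y\|\big)=\big(\|y\|-\tfrac12c_\star\sqrt a\,n\big)^2\ge0.$$

**Upper bound.** Use the pool in Eq. (12), and define
$$\omega=\frac{\arccos\delta}{2L\,\big(\pi/2+(L-1)\arcsin\delta^2\big)},\qquad\tau=\sin(2L\omega\arcsin\delta)\sim\frac{\pi}{2L\delta}.$$
Give preference $1/(2L)$ to each target $t_j=e_j$, for $1\le j\le L$. Give preference $1/2$ to
$$t_0=\tau v-\frac{\tau\delta}{\sqrt{1-\delta^2}}\sum_{j=1}^Le_j+\mu e_0.$$
The first two terms tend to zero in norm, so for large $L$ we can choose $\mu$ to make $t_0$ a unit vector. We have $\langle t_0,u_j\rangle=0$ and $\langle t_0,v\rangle=\tau$, so all dataset–target correlations are nonnegative.

Let $w$ put weight $\omega$ on each $u_j$ and weight zero on $v$. Then $Kw=\beta_\alpha$, so $w$ is the unique solution. Finally,
$$\frac{\langle Uw,t_\alpha\rangle}{\|Uw\|}\sim\frac1{2L\delta},\qquad\langle v,t_\alpha\rangle=\frac\tau2\sim\frac{\pi}{4L\delta}.$$
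The ratio of these two quantities tends to $2/\pi$. □
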